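# An Optimal One-Pass Algorithm for Nonnegative α-Bisubmodular Function Maximization subject to a Matroid Constraint, for α ≥ 0.228

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a nonnegative α-bisubmodular function under a matroid constraint of rank $r$, when the elements arrive in a stream. We give a randomized polynomial-time algorithm that reads the stream once and stores $O_\varepsilon(r\log r)$ elements. For every $\alpha\ge0.228$ its ratio is $\rho_*-\varepsilon$, where $\rho_*=0.3178\ldots$, whether or not the function is monotone. The same ratio holds for nonnegative $k$-submodular functions, for every $k\ge2$. By a recent lower bound for monotone submodular functions, $\rho_*$ is optimal among one-pass semi-streaming algorithms. For all $\alpha\in[0,1]$ we obtain the ratio $0.177$. We also deduce from that lower bound that a restriction on $\alpha$ is necessary: for $\alpha\le0.003$, no polynomial-time one-pass semi-streaming algorithm has ratio $0.317$.

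**Keywords:** α-Bisubmodular function; $k$-submodular function; Streaming algorithm; Matroid constraint

**Mathematics Subject Classification:** 68W25; 68W27; 90C27

## 1 Introduction

Let $E$ be a set of $n$ elements, and let $3^E$ be the family of pairs of disjoint subsets of $E$. For $\alpha\in[0,1]$, a function $f:3^E\to\mathbb R$ is *α-bisubmodular* if all $\mathrm x=(X_1,X_2)$ and $\mathrm y=(Y_1,Y_2)$ satisfy

$$f(\mathrm x)+f(\mathrm y)\ge f(X_1\cap Y_1,X_2\cap Y_2)+\alpha f(U_1\setminus U_2,U_2\setminus U_1)+(1-\alpha)f(U_1,U_2\setminus U_1),$$

where $U_i=X_i\cup Y_i$. The case $\alpha=1$ is bisubmodularity, and its version with $k$ disjoint sets is $k$-submodularity. We want to maximize a nonnegative $f$ subject to $X_1\cup X_2$ being independent in a matroid.

Huber, Krokhin and Powell [14] introduced these functions. Without constraints, Iwata, Tanigawa and Yoshida [15] obtained the ratios $2\sqrt\alpha/(1+\sqrt\alpha)^2$ and $8/25$. Under a matroid constraint, Sakaue [17] proved that greedy has ratio $1/2$ for monotone $k$-submodular functions. The paper [1], which is our starting point, showed that greedy has ratio $\alpha/(2\alpha+1)$ for non-monotone α-bisubmodular functions. For non-monotone $k$-submodular functions the ratio $1/3$ was recently improved by Chen et al. [8] and Aggarwal [4], and then to $0.48$ by Wang, Wang and Yang [20]. These algorithms scan the ground set many times.

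In one pass, Feldman et al. [12] obtained $0.1921$ for non-monotone submodular functions under a matroid constraint. For monotone ones they obtained the ratio

$$\rho_*=\frac1{c_*+2}=0.31784\ldots,\qquad\text{where } \exp(c_*)=c_*+2,\quad c_*=1.14619\ldots,$$

and [2] has since shown that $\rho_*$ is optimal. Streaming algorithms for $k$-submodular functions under cardinality and knapsack constraints are due to Ene and Nguyen [10] and Spaeh, Ene and Nguyen [18], among others. We know of no earlier tight one-pass result for non-monotone bisubmodular functions under a matroid constraint.

In this paper we show that, for nonnegative functions, the monotone submodular threshold $\rho_*$ is reached in one pass and polynomial time in three cases:

1. monotone α-bisubmodular functions (Theorem 3.1);
2. all α-bisubmodular functions with $\alpha\ge0.228$ (Theorem 4.1);
3. all $k$-submodular functions with $k\ge2$ (Theorem 4.2).

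For every $\alpha$ we obtain $0.177$ (Theorem 4.3). Thus one pass beats the offline guarantee of [1] whenever $\alpha\le0.87$. For $\alpha\le0.003$ the polynomial-time threshold is strictly below $\rho_*$ (Theorem 4.4). We do not determine the non-monotone threshold for smaller $\alpha$ than those in item 2.

Our pass is a variant of the level scheme of [12]. As in Alaluf et al. [5], each stored element receives only a small mass, and the stored elements are processed again at the end. Returning the better of a streaming solution and an offline solution would lose a constant factor. Instead, we let the two solutions share the matroid. We prove that the streaming solution can give up about two thirds of the capacity used by the stored optimal elements (Lemma 3.4). We also prove that this much capacity recovers a $\rho_*$ fraction of their marginal value (Lemma 2.3 and Section 4). The second argument uses the hybrid solutions of [15], with a decreasing weight related to the potential of [20], and the reduction to online linear optimization of Pedramfar and Aggarwal [16].

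## 2 Preliminaries

The function is given by a value oracle, the matroid $(E,\mathcal I)$ by an independence oracle, and $\alpha$ is known. So is an upper bound $r$ on the rank. Elements arrive in an arbitrary fixed order, and only stored elements can be queried or returned. An algorithm is *semi-streaming* if it uses $r\operatorname{polylog}n$ memory while reading the stream. Ratios are in expectation, and OPT is the optimal value. Loops are discarded on arrival.

We allow $k$ labels, and write $\chi_1,\dots,\chi_k$ for the unit vectors of $\mathbb R^k$ and $\chi_0=0$. A *fractional solution* $x$ has a row $x_e\in\mathbb R_+^k$ with coordinate sum $|x_e|\le1$ for each element $e$. It is *integral* if every row is some $\chi_i$. The multilinear extension $F(x)$ is the expected value of $f$ when each $e$ independently receives label $i$ with probability $x_{e,i}$, and otherwise no label. It is affine in each row.

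Our functions are submodular in every orthant, so

$$x\le y\ \Longrightarrow\ \nabla F(x)\ge\nabla F(y).\tag{2.1}$$

In particular, $F$ is concave in nonnegative directions. Moreover, every row $\nabla_eF(x)$ of the gradient lies in a cone $C$:

- $C=\mathbb R^k_+$ if $f$ is monotone;
- $C=\{y:\alpha y_1+y_2\ge0\}$ if $f$ is α-bisubmodular [1, Theorem 2.1];
- $C=\{y:y_i+y_j\ge0\text{ for }i\ne j\}$ if $f$ is $k$-submodular [21].

Let $\mathcal P$ be the convex hull of the independent sets.

**Lemma 2.1.** If $(|z_e|)_e\in\mathcal P$, then a random feasible solution of expected value at least $F(z)$ can be found in polynomial time.

*Proof.* For each nonzero row, independently draw label $i$ with probability $z_{e,i}/|z_e|$. This gives a submodular set function whose multilinear extension at $(|z_e|)_e$ has mean $F(z)$. Pipage rounding in $\mathcal P$ does not decrease that extension in expectation, even without monotonicity [19]. □

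We use the following result only for lower bounds.

**Theorem 2.2** ([2])**.** For no fixed $\varepsilon>0$ is there a one-pass semi-streaming algorithm with ratio $\rho_*+\varepsilon$ for nonnegative monotone submodular functions under a matroid constraint.

Fix a constant $c\ge c_*$ and put

$$\rho=\frac{1-\exp(-c)}{1+c},\qquad \ell=-\ln(1-\rho),\qquad T=1-\frac\ell c,\qquad \alpha_c=\frac{\ell-\rho}{T-\ell}.\tag{2.2}$$

The ratio $\rho$ is largest at $c=c_*$. There $\rho=\rho_*$, $\ell=0.38249\ldots$, $T=0.66628\ldots$ and $\alpha_c=0.2278\ldots$. Hence $\rho<1/3$ and $1/2<T<1$ always hold. Implied constants may depend on $c$.

We next describe how labels are chosen after the pass. For a row $\pi$, write $p=|\pi|$ and $\pi_0=1-p$. A *rule* for $C$ assigns to each $\pi$ and $b\in[0,\rho]$ vectors $u,\mu_0,\dots,\mu_k\in\mathbb R_+^k$ such that:

- **(R1)** $\langle u-|u|\chi_i,y'\rangle\ge-\langle\mu_i,y\rangle$ for $i=0,\dots,k$, whenever $y'\in C$ and $y'\le y$;
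- **(R2)** $(1-b)u=\pi+b\sum_{i=0}^k\pi_i\mu_i$;
- **(R3)** $\exp\left(-\int_0^\rho|u|\,db\right)\ge1-Tp$.

All our rules are explicit rational functions of $b$, uniformly bounded together with their derivatives in $b$. For $p=0$ all the vectors are zero.

**Lemma 2.3.** Let $G$ be a smooth function of fractional solutions that satisfies (2.1), has gradient rows in $C$, and has $G(0)=0$. A rule for $C$ defines, for each fractional solution $\pi$, a fractional solution $x(\pi)$ and a vector $L(\pi)$. They satisfy $|x_e(\pi)|\le T|\pi_e|$ for all $e$, and

$$G(x(\pi))\ge\rho\,G(o)+\langle L(\pi),\pi-o\rangle\quad\text{for every integral }o.$$

*Proof.* Apply the rule to each row $\pi_e$. Let $b$ decrease from $\rho$ to $0$, and define

$$x_e(\rho)=0,\qquad -\frac{dx_e}{db}=\xi_eu_e,\qquad \xi_e(b)=1-|x_e(b)|=\exp\Big(-\int_b^\rho|u_e|\Big).$$

Let $x(\pi)$ be the point reached at $b=0$. The bound on its rows is (R3).

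Write $o_e=\chi_{o(e)}$. Define the hybrid $z_e=x_e+\xi_eo_e$ and the potential $\Psi(b)=bG(z)+(1-b)G(x)$. Then $\Psi(\rho)=\rho G(o)$ and $\Psi(0)=G(x(\pi))$.

Put $y_e=\nabla_eG(x)$ and $y'_e=\nabla_eG(z)$. By (2.1), we have $y_e'\le y_e$ and $G(z)-G(x)\le\sum_e\xi_e\langle o_e,y_e\rangle$. With $\nu_{e,i}=\chi_i+b\mu_{e,i}$, condition (R1) gives

$$\begin{aligned}-\Psi'(b)&=G(x)-G(z)+\sum_e\xi_e\big[b\langle u_e-|u_e|o_e,y'_e\rangle+(1-b)\langle u_e,y_e\rangle\big]\\&\ge\sum_e\xi_e\big\langle(1-b)u_e-\nu_{e,o(e)},\,y_e\big\rangle.\end{aligned}$$

By (R2),

$$(1-b)u_e-\nu_{e,o(e)}=\sum_{i=1}^k(\pi_{e,i}-o_{e,i})(\nu_{e,i}-\nu_{e,0}).$$

Integration proves the lemma with

$$L_{e,i}(\pi)=\int_0^\rho\xi_e\,\langle\nu_{e,i}-\nu_{e,0},\,y_e\rangle\,db,\tag{2.3}$$

which does not depend on $o$. □

Each of our rules has, for some $\gamma$ depending only on $\pi$,

$$|u|=\frac{p+\gamma b}{N},\qquad N=1-b-b(p+\gamma b).\tag{2.4}$$

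The next lemma therefore verifies (R3) for all of them.

**Lemma 2.4.** Let $0<p\le1$ and $\bar\gamma\ge\max\{\gamma,0\}$. Suppose that

$$2p(T-\ell)-2\bar\gamma(\ell-\rho)\ge p^2(T^2-\rho^2).\tag{2.5}$$

Then $N\ge\frac23(1-T)^2$ on $[0,\rho]$, and the rate (2.4) satisfies (R3).

*Proof.* Increasing $\gamma$ decreases $N$ and, while $N>0$, increases the rate. So assume $\gamma=\bar\gamma=gp$ with $g\ge0$. Put

$$d=-\ln(1-b)-b,\qquad \sigma=\frac{1+gb}{1-b},\qquad J=\int_0^b\sigma=b+(1+g)d,\qquad R=1-2pJ+p^2b^2.$$

Since $\sigma\ge1$, the function $J$ increases and $R$ decreases. Condition (2.5) gives $J\le T<1$ and $R\ge(1-Tp)^2$ at $b=\rho$, and hence on all of $[0,\rho]$.

We claim that $2J\ge b\sigma+b/\sigma$. Direct calculation gives

$$2J-b\sigma-\frac b\sigma=(1+g)\Big(2d-\frac{b^2}{1-b}+\frac{b^2}{1+gb}\Big).$$

From $(1-b)d\le b^2$ we get $(1+gb)d\le bJ\le b$, so $b^2/(1+gb)\ge bd$. It remains to show that $(2+b)d\ge b^2/(1-b)$. For $0<b\le1/3$,

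$$\frac{(1-b)(2+b)d}{b^2}=1+\frac b6-\sum_{j\ge2}\Big(\frac1j+\frac1{j+1}-\frac2{j+2}\Big)b^j\ge1+\frac b6-\frac{b^2}{3(1-b)}\ge1.$$

This proves the claim.

It follows that

$$(\sigma-pb)(1-pb\sigma)-\sigma R=p\sigma(2J-b\sigma-b/\sigma)\ge0.$$

Thus $1-pb\sigma\ge R$, which gives the bound on $N=(1-b)(1-pb\sigma)$. Also

$$|u|=\frac{p\sigma}{1-pb\sigma}\le\frac{p(\sigma-pb)}R=-\frac{R'}{2R}.$$

Therefore $\exp(-\int_0^\rho|u|)\ge\sqrt{R(\rho)}\ge1-Tp$. □

For $c=c_*$ we have $2(T-2\ell+\rho)>0.43$ and $T^2-\rho^2<0.35$. So (2.5) then holds with $\bar\gamma=p$.

We can now state the algorithm. Let $m$ be a large integer, $\tau=m^{-1/2}$ and $\lambda=\exp(c/m)$. The algorithm keeps a fractional solution $a$, disjoint independent sets $A_j$ for $j\in\mathbb Z$, and the largest value $v$ seen on a solution with at most one element. Level $j$ is *live* if $\lambda^j\ge v/(mr)$.

**The STREAM algorithm:**

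- **step 1:** Set $a\leftarrow0$, $v\leftarrow f(0)$, and $A_j\leftarrow\emptyset$ for all $j$. Perform steps 2–4 for each arriving element $e$.
- **step 2:** Update $v$, and discard $e$ if $v=0$. Forget the elements in levels that are no longer live, and set their rows of $a$ to zero.
- **step 3:** Estimate each $\partial_{e,i}F(a)$ within $v/(m^2r)$ by sampling. Let $\hat y_e$ be the largest estimate and $i$ its label.
- **step 4:** Find the highest live $j$ with $\lambda^j\le\hat y_e$ and $A_j+e\in\mathcal I$. If there is none, discard $e$. Otherwise add $e$ to $A_j$, and set $a_{e,i}\leftarrow\lambda^j/(m\hat y_e)$ and $w_e\leftarrow(1-1/m)\lambda^j$.
- **step 5:** After the pass, let $S$ be the stored set. For fractional solutions $x,\pi$ on $S$, define
$$G(x)=F(a+(1-\tau)x)-F(a),$$
$$K=\big\{(\pi,s):\ s\in[0,1/m]^S,\ (s_e+T|\pi_e|)_e\in\mathcal P\big\}.$$
- **step 6:** Run online gradient ascent [22] on $K$. At the iterate $(\pi,s)$, use the reward vector $(L(\pi),w)$, with $L$ from Lemma 2.3. Choose one iterate $(\pi,s)$ uniformly at random.
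- **step 7:** Put $z_e=ms_ea_e+(1-\tau)x_e(\pi)$. Round $z$ by Lemma 2.1 and return the result.

Every row of $a$ has mass at most $1/m=\tau^2$. So $G$ is well defined, and it meets the hypotheses of Lemma 2.3. Also $|z_e|\le s_e+T|\pi_e|$, so the output is feasible.

## 3 Monotone case

**Theorem 3.1.** Let $f$ be nonnegative, monotone and α-bisubmodular. For every $\varepsilon>0$, STREAM has ratio $\rho_*-\varepsilon$ for a suitable $m=O(\varepsilon^{-2})$. It makes one pass, stores $O(\varepsilon^{-2}r\log(r/\varepsilon))$ elements, and runs in polynomial time. No one-pass semi-streaming algorithm has ratio $\rho_*+\varepsilon$.

Monotonicity is needed only to supply a rule, so we first prove a statement that also serves in Section 4.

**Proposition 3.2.** Let $f\ge0$ be submodular in every orthant, with gradient rows in a cone that has a rule. Then STREAM has ratio $\rho-O(\tau)$, stores $O(mr\log(mr))$ elements, and runs in polynomial time.

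Condition on a pass in which all estimates in step 3 are accurate. From now on $a$, $v$, $A_j$ and "live" refer to the end of the pass, and $A_j=\emptyset$ if $j$ is not live. Note that $v\le\mathrm{OPT}$.

If $e$ was accepted at level $j$ with label $i$, then its mass times the true derivative $\partial_{e,i}F$ at that time lies in

$$\big[(1-1/m)\lambda^j/m,\ (1+1/m)\lambda^j/m\big].\tag{3.1}$$

Split an optimal solution as $o=o^1+o^2$, with supports $O_1\subseteq S$ and $O_2\subseteq E\setminus S$. Define

$$n_j=|A_j|,\qquad n_j'=\operatorname{rank}(A_j\cup O_1)-|O_1|,\qquad \Lambda=\frac1m\sum_j\lambda^j(n_j+cn'_j).$$

**Lemma 3.3.** $(1-O(\tau))\,\mathrm{OPT}\le f(0)+(1+O(1/m))\Lambda+G(o^1)$.

*Proof.* Let $\bar a$ consist of all rows ever created in step 4, including the forgotten ones. The function $t\mapsto F(t\bar a+(1-\tau)o)$ is defined, concave and nonnegative on $[0,1/\tau]$. Using this, and then concavity along $o$, we get

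$$F(\bar a+(1-\tau)o)\ge(1-\tau)F((1-\tau)o)\ge(1-\tau)^2\,\mathrm{OPT}.$$

The vector $\bar a$ dominates every value that $a$ took during the pass. So (2.1) gives

$$F(\bar a+(1-\tau)o)\le F(\bar a)+G(o^1)+\sum_{e\in O_2}\max\{\hat y_e,0\}+v/m^2.$$

Add the rows of $\bar a$ in their order of arrival. By (2.1) and (3.1),

$$F(\bar a)\le f(0)+\frac{1+1/m}{m}\sum_j\lambda^jn_j+O(v/m).$$

The last term covers the forgotten levels. Each of them held at most $r$ elements, and their values $\lambda^j$ sum to $O(v/r)$.

Now let $e\in O_2$, and let $j$ be live with $\lambda^j\le\hat y_e$. The element $e$ was either discarded or placed in a level below $j$. By step 4, it is spanned by $A_j$. Since $O_1\cup O_2$ is independent, $A_j$ spans at most $n'_j$ elements of $O_2$.

Telescoping the powers of $\lambda$ and using $1-1/\lambda\le c/m$, we have

$$\max\{\hat y_e,0\}\le\lambda\Big(\frac v{mr}+\frac cm\sum_{j\text{ live},\ \lambda^j\le\hat y_e}\lambda^j\Big).$$

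The sum over $O_2$ is therefore at most $\frac{\lambda c}m\sum_j\lambda^jn'_j+O(v/m)$. The lemma follows by combining these bounds. □

The next lemma is the reason for our choice of $T$.

**Lemma 3.4.** There is a vector $s^*$ with $(o^1,s^*)\in K$ and $\langle w,s^*\rangle\ge(\rho-O(1/m))\Lambda$.

*Proof.* The set $Q=\{s\in[0,1/m]^S:s+T\mathbf 1_{O_1}\in\mathcal P\}$ arises from $\mathcal P$ by contraction and reduction by vectors, so it is a polymatroid [13]. Run the greedy algorithm on $Q$ in decreasing order of level. Its output $s^*$ maximizes $s(A_{\ge j})$ over $Q$ for all $j$ simultaneously, where $A_{\ge j}=\bigcup_{i\ge j}A_i$.

For each $i$, choose $A'_i\subseteq A_i\setminus O_1$ of size $n'_i$ with $O_1\cup A'_i\in\mathcal I$. Let $h=\lfloor(1-T)m\rfloor$. For a fixed $j$, average the indicator vectors of the $m$ independent sets

$$A_j,\ \dots,\ A_{j+h-1},\qquad O_1\cup A'_{j+h},\ \dots,\ O_1\cup A'_{j+m-1}.$$

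Since $(m-h)/m\ge T$ and the levels are disjoint, subtracting $\frac{m-h}m\mathbf 1_{O_1}$ leaves a vector in $Q$. Hence

$$s^*(A_{\ge j})\ge\frac1m\Big(\sum_{i=j}^{j+h-1}n_i+\sum_{i=j+h}^{j+m-1}n'_i\Big).$$

Multiply by $\lambda^j-\lambda^{j-1}$ and sum over all $j\in\mathbb Z$. This gives

$$\frac{\langle w,s^*\rangle}{1-1/m}\ge\frac1m\sum_i\lambda^i\Big[(1-\lambda^{-h})(n_i-n'_i)+(1-\lambda^{-m})n'_i\Big].$$

By (2.2), we have $1-\lambda^{-h}\ge\rho-c/m$ and $1-\lambda^{-m}=\rho(1+c)$. Since $n_i'\le n_i$, the right side is at least $(\rho-c/m)\Lambda$. □

*Proof of Proposition 3.2.* For $(\pi,s)\in K$, let $a^s$ have the rows $ms_ea_e$. The rows of $a^s$ that precede $e$ are dominated by the value of $a$ when $e$ was accepted. So (2.1) and (3.1) give $F(a^s)\ge f(0)+\langle w,s\rangle$. As $a^s\le a$, the vector in step 7 satisfies

$$F(z)\ge f(0)+\langle w,s\rangle+G(x(\pi)).\tag{3.2}$$

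Lemma 2.1 also shows that $\langle w,s^*\rangle\le F(a^{s^*})\le\mathrm{OPT}$. Thus $\Lambda=O(\mathrm{OPT})$.

Let $o'$ be any fixed solution obtained from $o^1$ by erasing some labels. Then $(o',s^*)\in K$. By Lemma 2.3, every iterate satisfies

$$G(x(\pi))+\langle w,s\rangle\ge\rho G(o')+\langle w,s^*\rangle-\big\langle(L(\pi),w),\,(o',s^*)-(\pi,s)\big\rangle.$$

The average of the last inner product is the average regret against $(o',s^*)$. After $t$ rounds it is at most $O(DB/\sqrt t)$, where $D$ is the diameter of $K$ and $B$ bounds the norms of the reward vectors [22]. This bound allows rewards that depend on the iterates. It holds in expectation when the rewards are replaced by conditionally unbiased estimates of norm at most $B$.

Sampling $b$ and a labelling in (2.3) gives such an estimate. By submodularity and nonnegativity, every marginal value on $S$ lies in $[-(|S|+1)v,v]$. So polynomially many rounds make the expected average regret at most $\tau v$. Now (3.2) and Lemmas 2.1, 3.3 and 3.4 give

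$$\begin{aligned}\mathbb E f(\text{output})&\ge f(0)+\rho\Lambda+\rho G(o')-O(\tau)\mathrm{OPT}\\&\ge\rho\big(\mathrm{OPT}-G(o^1)+G(o')\big)-O(\tau)\mathrm{OPT}.\end{aligned}\tag{3.3}$$

Taking $o'=o^1$ proves the ratio for an accurate pass.

Since $\hat y_e\le v$, only $O(m\log(mr))$ levels are nonempty at any time, which gives the memory bound. By Hoeffding's inequality, $\operatorname{poly}(m,r)\log n$ samples per estimate make the whole pass accurate with probability at least $1-\tau$. Otherwise the output is still feasible and has nonnegative value.

Separation over $K$ reduces to separation over $\mathcal P$, so the projections in step 6 take polynomial time. The one-dimensional integrals are computed to inverse-polynomial accuracy, with $x(\pi)$ rounded down. The resulting error is absorbed in $O(\tau)\mathrm{OPT}$. □

*Proof of Theorem 3.1.* Take $c=c_*$, and set

$$u=\frac{\pi}{1-b-bp},\qquad \mu_i=|u|\chi_i\quad(i=0,\dots,k).$$

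Condition (R1) holds because $\langle u,y'\rangle\ge0$. Condition (R2) is the identity $(1-b)u=(1+b|u|)\pi$. The rate has the form (2.4) with $\gamma=0$, so Lemma 2.4 gives (R3). Now apply Proposition 3.2.

For the lower bound, let $\varphi$ be monotone submodular. Then $f(X_1,X_2)=\varphi(X_1)$ is monotone and α-bisubmodular for every $\alpha$, and Theorem 2.2 applies. □

## 4 Non-monotone case

**Theorem 4.1.** Fix $c\ge c_*$ and $\varepsilon>0$. For nonnegative α-bisubmodular functions with $\alpha\ge\alpha_c$, STREAM has ratio $\rho-\varepsilon$, with the time and memory bounds of Theorem 3.1. In particular, for every $\alpha\ge0.228$ it has ratio $\rho_*-\varepsilon$, and no one-pass semi-streaming algorithm has ratio $\rho_*+\varepsilon$.

For example, $c=2$ gives the ratio $0.288$ for $\alpha\ge0.106$, and $c=3$ gives $0.237$ for $\alpha\ge0.053$.

*Proof.* The lower bound is contained in Theorem 3.1. By Proposition 3.2, it remains to construct a rule.

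Fix $\pi$, and exchange the names of the two labels if necessary. We may then write $C=\{y:\beta y_1+y_2\ge0\}$, where $\beta\in\{\alpha,1/\alpha\}$ and $\delta=\pi_1-\beta\pi_2\ge0$. Put

$$\gamma=\frac{\delta\,(1-(1+\beta)\pi_1)}\beta,\qquad u_1=\frac{\pi_1(1-b\delta)}N,\qquad u_2=\frac{\pi_2+b\delta(1-\pi_1)/\beta}N,$$

with $N$ as in (2.4). Adding the numerators shows that $|u|$ has the form (2.4).

*Condition (R3).* We have $\gamma\le\bar\gamma=\pi_1(1-\pi_1)/\alpha$. The assumption $\alpha\ge\alpha_c$ says that $(\ell-\rho)/\alpha\le T-\ell$. So the left side of (2.5) is at least

$$2(T-\ell)(p-\pi_1+\pi_1^2)\ge2(T-\ell)(p^2-p\pi_1+\pi_1^2)\ge\tfrac32(T-\ell)p^2.$$

Since $1/2<T<1$, we have $\frac32T-T^2\ge\frac12$. The quantity $\frac32\ell-\rho^2$ increases with $\rho$, and it is below $0.498$ at $\rho=1/3$. Hence $\frac32(T-\ell)\ge T^2-\rho^2$. Lemma 2.4 now gives (R3) and bounds $N$ away from zero.

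*Condition (R1).* Define

$$\mu_0=\Big(\frac{u_1}\beta-u_2\Big)\chi_2=\frac{(1-b)\delta}{\beta N}\chi_2,\qquad \mu_1=(1+\beta)u_2\chi_1,\qquad \mu_2=\Big(1+\frac1\beta\Big)u_1\chi_2.$$

These vectors are nonnegative. The vector $u-|u|\chi_i+\mu_i$ equals $\frac{u_1}\beta(\beta,1)$ for $i=0,2$, and it equals $u_2(\beta,1)$ for $i=1$. Its inner product with any $y'\in C$ is therefore nonnegative. For $y\ge y'$ this gives

$$\langle u-|u|\chi_i,y'\rangle\ge-\langle\mu_i,y'\rangle\ge-\langle\mu_i,y\rangle.$$

*Condition (R2).* Comparing coefficients of $b$ verifies the two identities

$$N\big(1+b(1+\beta)u_2\big)=(1-b)(1-b\delta),$$
$$N\big(1+b(1+1/\beta)u_1\big)=(1-b)(1+b\delta/\beta).$$

By the first, the first coordinate of $\pi+b\sum_i\pi_i\mu_i$ is $(1-b)u_1$. By the second, its second coordinate is

$$\frac{1-b}N\Big(\pi_2+\frac{b\delta(\pi_2+\pi_0)}\beta\Big)=(1-b)u_2.\qquad\square$$

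**Theorem 4.2.** For every fixed $k\ge2$, the conclusions of Theorem 3.1 hold for all nonnegative $k$-submodular functions.

*Proof.* Take $c=c_*$. Let $\pi^+$ be the cyclic shift of $(\pi_1,\dots,\pi_k)$, and let $N$ be as in (2.4) with $\gamma=p$. Set

$$u=\frac{\pi+b\pi^+}N,\qquad \mu_0=\frac{(1-b)\pi^+}N,\qquad \mu_i=\mu_0+|u|\chi_i.$$

For $y'\in C$ we have $\langle u+\mu_0,y'\rangle=\langle\pi+\pi^+,y'\rangle/N\ge0$, which gives (R1). Since $1+b|u|=(1-b)/N$, we have $(1+b|u|)\pi+b\mu_0=(1-b)u$, which is (R2). Lemma 2.4 with $\bar\gamma=p$ gives (R3), and Proposition 3.2 applies.

The lower bound again uses the function $\varphi(X_1)$. □

We finish with two results on small $\alpha$.

**Theorem 4.3.** For every $\alpha\in[0,1]$, nonnegative α-bisubmodular functions admit a polynomial-time one-pass $0.177$-approximation that stores $O(r\log(2r))$ elements.

*Proof.* Take $c=c_*$, and restrict $K$ to those $\pi$ that use only label 2. In the renamed coordinates of the proof of Theorem 4.1, this means $\pi=(p,0)$ and $1/\beta=\alpha$. The rule becomes

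$$u=\frac{\big(p(1-bp),\ \alpha bp(1-p)\big)}N,\qquad \gamma=p\big(\alpha(1-p)-p\big)\le p,$$

$$\mu_0=\frac{\alpha(1-b)p}N\chi_2,\qquad \mu_1=\frac{(1+\alpha)bp(1-p)}N\chi_1,\qquad \mu_2=(1+\alpha)u_1\chi_2.$$

Lemma 2.4 with $\bar\gamma=p$ gives (R3) and a uniform bound, for every $\alpha$. The identities proving (R1) and (R2) extend to $\alpha=0$ by continuity.

Thus (3.3) holds when $o'$ is the part of $o^1$ with original label 2. By (2.1),

$$G(o^1)-G(o')\le F\big((1-\tau)(o^1-o')\big)\le H,$$

where $H=\max\{f(X,\emptyset):X\subseteq S,\ X\in\mathcal I\}$. So STREAM obtains at least $\rho_*(\mathrm{OPT}-H)-O(\tau)\mathrm{OPT}$.

The algorithm of Buchbinder and Feldman [7] has ratio $0.401$ for nonnegative submodular functions under a matroid constraint. Run it on $f(\cdot,\emptyset)$ over $S$, and return the better of the two solutions. The resulting ratio is at least $(1/\rho_*+1/0.401)^{-1}-O(\tau)$, which exceeds $0.177$ for large $m$. □

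The last theorem uses the symmetric function of Feige, Mirrokni and Vondrák [11]. A separation of the same kind between monotone and non-monotone objectives is proved in [3] for submodular matching.

**Theorem 4.4.** Let $0\le\alpha\le0.003$. No polynomial-time one-pass semi-streaming algorithm has ratio $0.317$ for nonnegative α-bisubmodular functions under a matroid constraint.

*Proof.* We use such an algorithm to contradict Theorem 2.2. Let $\varphi\ge0$ be monotone submodular with constrained optimum $\Phi>0$, and let $\eta>0$ be a sufficiently small constant.

First guess $\Phi$ as in [6]. Let $v$ be the largest singleton value so far. Keep one copy of the procedure below for each power of $1+\eta$ in $[v/(1+\eta),rv/\eta]$. Some copy has a guess $\Phi'\in[\Phi/(1+\eta),\Phi]$, and it misses only elements of value below $\eta\Phi'/r$. In this copy, replace $\varphi$ by $\min\{\varphi/\Phi',1\}$. Then $\varphi\le1$, and the optimum is at least $1-\eta$.

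Append to the stream a set $B$ of $2q$ coloops, where $q=\lceil\log^2n\rceil$. Split $B$ uniformly at random into halves $B_1,B_2$, and write $t_i=|X\cap B_i|/q$. Define

$$\psi=\tfrac14\Big((t_1+t_2)^2-\max\{|t_1-t_2|-\eta,0\}^2\Big),$$

$$f(X,Y)=(1-\psi)\,\varphi(X\setminus B)+\frac{t_1+t_2}{20}+\frac{\alpha|Y\cap B|}q.$$

The function $\psi$ takes values in $[0,1]$. Its first derivatives lie in $[0,1]$ and are nondecreasing in both variables. Hence $f\ge0$, and $f(X,\emptyset)+|X\cap B|/q$ is monotone submodular. The remaining part of $f$ is $(\alpha|Y\cap B|-|X\cap B|)/q$, which satisfies the defining inequality with equality. So $f$ is α-bisubmodular.

Giving label 1 to $B_1$ and to an optimal set for $\varphi$ yields value at least $1.05-2\eta$. The expected value of the algorithm's output therefore exceeds $0.3325$.

When $|t_1-t_2|\le\eta$, we have $\psi=t^2$ with $t=(t_1+t_2)/2$, and this does not depend on the split. Run the algorithm with $t^2$ in place of $\psi$ everywhere. Its queries and output are then independent of the split. By Hoeffding's inequality, each of these polynomially many sets has $|t_1-t_2|>\eta$ with probability $n^{-\omega(1)}$. So with probability $1-o(1)$ the run on $f$ is identical, and its output satisfies $\psi=t^2$.

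If such an output also has $\varphi(X\setminus B)\le0.318$, then

$$f(X,Y)\le0.318(1-t^2)+t/10+2\alpha<0.332.$$

Since $f\le2$, the output has $\varphi(X\setminus B)>0.318$ with probability bounded away from zero. As $0.318>\rho_*$, the best set $X\setminus B$ from a constant number of parallel runs beats $\rho_*$ by a fixed amount. This contradicts Theorem 2.2. □

## 5 Conclusion

For nonnegative α-bisubmodular functions with $\alpha\ge0.228$, and for nonnegative $k$-submodular functions with $k\ge2$, the polynomial-time one-pass semi-streaming threshold under a matroid constraint is exactly $\rho_*$. The algorithm is new, and the matching lower bound is that of [2]. For $\alpha\le0.003$ the threshold lies between $0.177$ and $0.317$. The threshold for $\alpha<\alpha_{c_*}=0.2278\ldots$ remains open, and so does the least $\alpha$ at which it equals $\rho_*$.

## References

[1] Approximation algorithms for α-bisubmodular function maximization subject to matroid constraint. Manuscript.

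[2] Optimal streaming submodular maximization over matroids and knapsacks. (2026). arXiv:2612.11684.

[3] The complexity of submodular matching in streams and dynamic graphs. (2026). arXiv:2612.27898.

[4] Aggarwal V. (2026). Geometry-dependent approximation for non-monotone k-submodular maximization. arXiv:2610.04049.

[5] Alaluf N, Ene A, Feldman M, Nguyen H L, Suh A. (2022). An optimal streaming algorithm for submodular maximization with a cardinality constraint. Mathematics of Operations Research, 47(4).

[6] Badanidiyuru A, Mirzasoleiman B, Karbasi A, Krause A. (2014). Streaming submodular maximization: massive data summarization on the fly. KDD.

[7] Buchbinder N, Feldman M. (2024). Constrained submodular maximization via new bounds for DR-submodular functions. STOC.

[8] Chen S, Chen S, Gao S, Jiang Z, Wang C, Yang W. (2026). Beyond 1/3-approximation: random greedy for constrained k-submodular maximization. arXiv:2609.15677.

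[10] Ene A, Nguyen H L. (2022). Streaming algorithm for monotone k-submodular maximization with cardinality constraints. ICML.

[11] Feige U, Mirrokni V S, Vondrák J. (2011). Maximizing non-monotone submodular functions. SIAM Journal on Computing, 40(4).

[12] Feldman M, Liu P, Norouzi-Fard A, Svensson O, Zenklusen R. (2022). Streaming submodular maximization under matroid constraints. ICALP.

[13] Fujishige S. (2005). Submodular Functions and Optimization, 2nd edition. Elsevier.

[14] Huber A, Krokhin A, Powell R. (2014). Skew bisubmodularity and valued CSPs. SIAM Journal on Computing, 43(3).

[15] Iwata S, Tanigawa S, Yoshida Y. (2016). Improved approximation algorithms for k-submodular function maximization. SODA.

[16] Pedramfar M, Aggarwal V. (2024). From linear to linearizable optimization: a novel framework with applications to stationary and non-stationary DR-submodular optimization. NeurIPS.

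[17] Sakaue S. (2017). On maximizing a monotone k-submodular function subject to a matroid constraint. Discrete Optimization, 23.

[18] Spaeh F, Ene A, Nguyen H L. (2025). Online and streaming algorithms for constrained k-submodular maximization. AAAI.

[19] Vondrák J. (2013). Symmetry and approximability of submodular maximization problems. SIAM Journal on Computing, 42(1).

[20] Wang Z, Wang Y, Yang W. (2026). An analytic 0.48-approximation for non-monotone k-submodular maximization under a matroid constraint. arXiv:2610.20140.

[21] Ward J, Živný S. (2016). Maximizing k-submodular functions and beyond. ACM Transactions on Algorithms, 12(4).

[22] Zinkevich M. (2003). Online convex programming and generalized infinitesimal gradient ascent. ICML.
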